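\documentclass[11pt,a4paper,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\tilde U^{\mathrm{PA}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\allowdisplaybreaks

\title[Square-root smoothed regret with continuous actions]{Square-Root Smoothed Regret in the Dynamic Principal-Agent Problem with Continuous Actions\\ via Difference-of-Convex Bandits}
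\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether random shocks to an agent's utility make contracts easier to learn when actions are hidden. The agent has an arbitrary compact action set and an arbitrary continuous cost, and the shock is linear in an embedding of the action. We assume that the shock has a density of bounded variation, and that the outcome probabilities are differences of Lipschitz convex functions of the embedding (twice continuously differentiable ones suffice). We first prove that the principal's expected utility is then a difference of Lipschitz convex functions. Next, we give an algorithm that knows only the horizon $T$ and the number $m$ of outcomes and sees only its rewards. When the production function is shifted once by a hidden random vector with bounded density, its expected regret against the globally optimal contract is $\mathcal{O}(\sqrt{T}(\log T)^2)$ for every fixed $m$. This is optimal up to the logarithms. Both sources of randomness are needed: the regret can be $\Omega(T^{(m+1)/(m+3)})$ without the shock and $\Omega(T^{2/3})$ without the shift. Thus, in the smoothed sense, utility shocks remove the number of outcomes from the regret exponent.
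\end{abstract}
\maketitle

\section{Introduction}

We study a principal who repeatedly offers contracts to agents whose actions she cannot observe. In round $t$ she posts a vector $x_t\in\X:=[0,1]^m$ of payments, one for each of $m\ge2$ outcomes. The agent picks an action from a set $\A$, the action determines the law of the outcome, and the principal keeps the value of the outcome less the payment. Without further structure, learning is slow. The minimax regret is $T^{m/(m+1)}$ up to logarithms \cite{ai}, which is nearly linear when there are many outcomes.

Mallick, Vora, Grammatico and Mohajerin Esfahani \cite{mallick} suggested that slow learning is an artifact of treating the agent's utility $U^{\mathrm A}$ as deterministic. They add a random shock $w\in\R^n$, which acts through an embedding $\delta:\A\to\R^n$. With $U^{\mathrm P}$ denoting the principal's payoff, their model is
\begin{subequations}\label{eq:model}
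\begin{align}
\tilde a^\star(x,w)&\in\arg\max_{a\in\A}\big\{U^{\mathrm A}(x,a)+\ip{w}{\delta(a)}\big\},\label{eq:br}\\
\U(x)&:=\E_w\big[U^{\mathrm P}(x,\tilde a^\star(x,w))\big],
\end{align}
\end{subequations}
and the regret is
\begin{equation}\label{eq:regret}
\tilde R_T:=T\max_{x\in\X}\U(x)-\sum_{t=1}^T\U(x_t).
\end{equation}
They prove that $\U$ is continuous. For finite $\A$ they obtain regret $\mathcal O(\sqrt T(\log T)^{m+1})$ under the hypothesis that $\U$ belongs to a certain reproducing kernel Hilbert space (RKHS). They leave continuous action spaces open.

The RKHS hypothesis is not derived from the model, and we show in Proposition~\ref{prop:rkhs} that it fails. The underlying question therefore remains: \emph{does the shock itself make square-root regret possible, also for a continuum of actions?} We show that the answer is no in the worst case, and yes after a small random shift of the production function. The same shift does not give square-root regret for a deterministic agent.

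\subsection{Related literature}

\textit{Learning contracts.} The bandit formulation is due to Ho, Slivkins and Vaughan \cite{ho}. General upper bounds appear in \cite{zhu,ai}, small action sets are treated in \cite{bacchiocchi,poiani}, and Zuo \cite{zuo} treats continuous actions under first-order or Lipschitz regularity. Section~\ref{sec:sota} compares rates.

\textit{Perturbed best responses.} Suggala and Netrapalli \cite{suggala} showed that a random linear term makes the minimizer of a nonconvex function stable in expectation. Khanduri et al.\ \cite{khanduri} use such a term to smooth bilevel problems with a convex, linearly constrained lower level. Lipschitz stability alone leaves the dimension in the regret exponent \cite{ksu}, so we need second-order information about a nonconvex lower level.

\textit{Smoothed analysis and convex geometry.} Averaging over a small perturbation of an adversarial instance is the smoothed analysis of Spielman and Teng \cite{spielman}; see \cite{cortild} for its use in continuous optimization. We take the bounded-density formulation from Beier and V\"ocking \cite{beier}, along with the idea that a random linear objective isolates the optimum. Square-root regret is known for concave rewards \cite{agarwal}. Classical global methods for difference-of-convex (DC) functions work with the two convex parts \cite{horst}, which our principal never sees. We use Macbeath regions \cite{macbeath}, and our Lemma~\ref{lem:cells}(ii) is an integral analogue, for functions, of the volume-sensitive packing bound of Arya, Arya, da Fonseca and Mount \cite[Theorem~4.2]{arya}.

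\subsection{Contributions}
\begin{enumerate}
\item \textbf{Modeling: the shock makes $\U$ a DC function.} Suppose that the shock density has total variation at most $B$, and that each outcome probability is a difference of $L$-Lipschitz convex functions of $\delta(a)$. Then $\U$ is a difference of convex functions whose Lipschitz constants depend only on $m$ and $LB$ (Theorem~\ref{thm:dc}). The compact action set and the continuous cost are arbitrary.
\item \textbf{Algorithm: square-root smoothed regret.} Suppose also that the production function is shifted by a hidden random vector with density at most $\phi$. Then our algorithm satisfies
\[
\E[\tilde R_T]\le C_m\,\phi\,(1+LB)^{m-1}\sqrt T(\log T)^2
\]
without knowing $\A$, $\delta$, the shock law, $L$, $B$ or $\phi$ (Theorem~\ref{thm:main}). The proof applies to any randomly tilted difference of Lipschitz convex functions on a cube (Corollary~\ref{cor:dc}).
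\item \textbf{Lower bounds: the shock is responsible.} The order $\sqrt T$ cannot be improved, and it is unattainable if either the shock or the shift is removed (Theorem~\ref{thm:lower}).
\end{enumerate}
The table summarizes the resulting picture for fixed $m$. Tildes hide logarithms.
\begin{center}
\begin{tabular}{lcc}
\toprule
&Worst-case production function&Randomly shifted production function\\
\midrule
No shock&$\tilde\Theta(T^{m/(m+1)})$ \cite{ai}&$\Omega(T^{(m+1)/(m+3)})$ (Theorem~\ref{thm:lower})\\
Shock&$\Omega(T^{2/3})$ (Theorem~\ref{thm:lower})&$\tilde\Theta(\sqrt T)$ (Theorems~\ref{thm:main} and~\ref{thm:lower})\\
\bottomrule
\end{tabular}
\end{center}

\section{Principal-Agent Feedback Model}

Let $\A$ be a compact metric space, and let $\Delta_m$ be the probability simplex. The cost $c:\A\to\R$, the production function $p:\A\to\Delta_m$ and the embedding $\delta:\A\to\R^n$ are continuous. For outcome values $v\in[0,1]^m$, set
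\[
U^{\mathrm A}(x,a)=\ip{x}{p(a)}-c(a),\qquad U^{\mathrm P}(x,a)=\ip{v-x}{p(a)}.
\]
The shock is drawn afresh in every round. The outcome $i_t$ of round $t$ thus has law $q(x_t)$, where $q(x):=\E_w[p(\tilde a^\star(x,w))]$. The principal observes the reward $(v-x_t)_{i_t}\in[-1,1]$, whose mean is $\U(x_t)=\ip{v-x_t}{q(x_t)}$. A common raise of all payments does not affect the best response, so
\begin{equation}\label{eq:shift}
\U(x+t\one)=\U(x)-t.
\end{equation}
Throughout, $d:=m-1$ and $|\cdot|$ is the Euclidean norm. The letters $C$ and $c_m$ denote positive constants that depend only on $m$ and may change between occurrences.

\subsection{State-of-the-art results}\label{sec:sota}
Zhu et al.\ \cite{zhu} proved regret $\tilde{\mathcal O}(T^{2m/(2m+1)})$ for arbitrary agents. Ai, Simchi-Levi and Zhong \cite{ai} found the sharp exponent $m/(m+1)$ when the outcome is observed. For finitely many actions, Bacchiocchi et al.\ \cite{bacchiocchi} obtain $\tilde{\mathcal O}(m^{|\A|}T^{4/5})$. For two actions with known outcome laws, Poiani, Bernasconi and Celli \cite{poiani} obtain the exponent $2/3$ for varying scalar types and $1/2$ for one fixed type. The square-root bound of \cite{mallick} requires $\U$ to lie in the RKHS $\mathcal H_k$ on $\X$ of a multiple of
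\[
k(x,x')=\arcsin\ip{z(x)}{z(x')},\qquad z(x)=\frac{(\sigma_vx,\sigma_b)}{\sqrt{1+\sigma_v^2|x|^2+\sigma_b^2}}.
\]

\subsection{Main technical challenges}
The first challenge is to find regularity that the model does supply.

\begin{proposition}[Failure of the kernel hypothesis]\label{prop:rkhs}
No function on $\X$ that satisfies \eqref{eq:shift} belongs to $\mathcal H_k$.
\end{proposition}
The proof is in Appendix~\ref{app:rkhs}. The proposition does not affect the continuity theorem or the information-gain bound of \cite{mallick}. Moreover, the response need not be smooth, even for a Gaussian shock.

\begin{example}[A kink]
Take three costless actions with $p(a_j)=e_j\in\Delta_3$ and $\delta(a_j)=j-2$, and let $w\sim\mathcal N(0,1)$. Then $q_2(x)=\PP[x_1-x_2<w<x_2-x_3]$. This vanishes on one side of the plane $2x_2=x_1+x_3$ and leaves zero with a positive slope on the other side.
\end{example}

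The second challenge is global search. The utility may have many local maxima, and its near-optimal set may consist of thin pieces of unknown orientation. Covering these pieces by balls can require polynomially many balls in the inverse accuracy. The algorithm must therefore learn their shapes from noisy rewards.

\section{Main Result I: Difference-of-Convex Structure of $\U$}

\begin{assumption}[Shock and production regularity]\label{ass:reg}
\leavevmode
\begin{enumerate}
\item The shock has a density $\rho$ whose distributional gradient $D\rho$ is a finite vector measure with total variation $|D\rho|(\R^n)\le B$.
\item For every outcome $i$ there are convex $L$-Lipschitz functions $F_i^\pm:\R^n\to\R$ with $p_i=(F_i^+-F_i^-)\circ\delta$.
\end{enumerate}
\end{assumption}

\begin{example}[Scope of the assumption]
Part (i) holds for $\mathcal N(0,\sigma^2I)$ with $B=\sqrt n/\sigma$, and for the uniform law on $[0,\sigma]^n$ with $B=2n/\sigma$. Part (ii) holds whenever $p_i=F_i\circ\delta$ with $F_i\in C^2(\R^n)$. Indeed, add and subtract a large quadratic on a ball containing $\delta(\A)$, and recall that a Lipschitz convex function on a convex set has a convex extension with the same Lipschitz constant. By interpolation, (ii) holds for every finite $\A$ with an injective embedding. For the embedding $\delta(a_j)=(j-1)/|\A|$ of \cite{mallick}, piecewise linear interpolation gives $L=2|\A|^2$.
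\end{example}

The model \eqref{eq:model} makes sense for every $x\in\R^m$. Define the agent's optimal value
\[
G(x,w):=\max_{a\in\A}\big\{U^{\mathrm A}(x,a)+\ip w{\delta(a)}\big\}.
\]
This function is jointly convex and Lipschitz, and it is $1$-Lipschitz in $x$. For each $x$, the function $G(x,\cdot)$ is differentiable almost everywhere. At such points every maximizer has $\delta(a)=\nabla_wG(x,w)$. Under Assumption~\ref{ass:reg}, tie-breaking is therefore irrelevant.

\begin{theorem}[DC structure]\label{thm:dc}
Under Assumption~\ref{ass:reg}, the following holds.
\begin{enumerate}
\item The function $\Gamma(x):=\int\big(G(x,w)-G(0,w)\big)\,|D\rho|(dw)$ is convex and $B$-Lipschitz. For every convex $L$-Lipschitz $F:\R^n\to\R$, the function
\[
\Psi_F(x):=L\,\Gamma(x)-\E_w\big[F(\delta(\tilde a^\star(x,w)))\big]
\]
is convex and $LB$-Lipschitz on $\R^m$.
\item There is a function $K_0$ such that $K_0$ and $\U+K_0$ are convex and $C(1+LB)$-Lipschitz on $\X$.
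\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Part (i).} The claims about $\Gamma$ follow from the properties of $G$. Put
\[
\Phi(x)=\int F(\nabla_wG(x,w))\,\rho(w)\,dw,
\]
so that $\Psi_F=L\Gamma-\Phi$.

First replace $G$ and $F$ by mollifications. These are smooth and convex, all their derivatives of positive order are bounded, and $|\nabla F|\le L$. Let dots denote derivatives along a fixed direction in $x$, and evaluate the derivatives of $F$ at $\nabla_wG$. The second derivative of $F(\nabla_wG)$ in this direction is
\begin{multline*}
\ip{\nabla F}{\nabla_w\ddot G}+\ip{\nabla^2F\,\nabla_w\dot G}{\nabla_w\dot G}\\
=\dv_w\big(\ddot G\,\nabla F(\nabla_wG)\big)-\tr\Big(\nabla^2F\,\big[\ddot G\,\nabla_w^2G-\nabla_w\dot G\,\nabla_w\dot G^{\top}\big]\Big).
\end{multline*}
The matrix in brackets is positive semidefinite, by the Cauchy--Schwarz inequality for the joint Hessian of $G$. Hence the trace is nonnegative. The field $\ddot G\,\nabla F$ is bounded and has bounded divergence, so we may integrate by parts against $\rho$, using a cutoff at infinity. Since $\ddot G\ge0$,
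\[
\ddot\Phi\le-\int\ddot G\,\ip{\nabla F}{D\rho(dw)}\le L\int\ddot G\,|D\rho|(dw)=L\ddot\Gamma .
\]
Thus $L\Gamma-\Phi$ is convex in the mollified case.

The mollifications converge uniformly. For fixed $x$, their $w$-gradients are uniformly bounded and converge wherever $G(x,\cdot)$ is differentiable \cite[Theorem~24.5]{rockafellar}. By dominated convergence, $\Psi_F$ is a pointwise limit of convex functions, and so it is convex. Finally, $\Phi$ is bounded, so $\Psi_F(x)\le LB|x|+\sup|\Phi|$ on $\R^m$. This forces every subgradient of $\Psi_F$ to have norm at most $LB$.

\textit{Part (ii).} We have $q_i=\Psi_{F_i^-}-\Psi_{F_i^+}$, so $q_i$ is $2LB$-Lipschitz. Write $D_h^2g(x)=g(x+h)+g(x-h)-2g(x)$. For $x\pm h\in\X$,
\begin{align*}
D_h^2\U(x)&=\sum_i(v_i-x_i)D_h^2q_i(x)-\sum_ih_i\big(q_i(x+h)-q_i(x-h)\big)\\
&\ge-\sum_iD_h^2\big(\Psi_{F_i^-}+\Psi_{F_i^+}\big)(x)-4LB\sqrt m\,|h|^2 .
\end{align*}
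Hence $K_0(x)=\sum_i(\Psi_{F_i^-}+\Psi_{F_i^+})(x)+2LB\sqrt m\,|x|^2$ has the required properties.
\end{proof}

Part (i) uses only that $U^{\mathrm A}$ is continuous, and convex and $1$-Lipschitz in $x\in\R^m$. It therefore applies to other Stackelberg games with a nonconvex follower problem. Part (ii) is preserved by averaging, so it also covers finite mixtures of agent types.

\section{Main Result II: Reflection Search and Square-Root Regret}

For $\theta\in\R^d$ put $\bar\theta=(\theta,-\sum_i\theta_i)\in\R^m$, and let
\[
\Theta:=\{\theta\in\R^d:\ p(a)+\bar\theta\in\Delta_m\text{ for all }a\in\A\}\subseteq[-1,1]^d.
\]
For $\theta\in\Theta$ we consider the instance with production function $p+\bar\theta$. The shift changes the baseline frequencies of the outcomes and preserves all differences between actions. Best responses are unchanged, and the principal's utility becomes
\[
\U_\theta(x)=\U(x)+\ip{v-x}{\bar\theta}.
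\]
From now on, rewards come from this instance and \eqref{eq:regret} is computed with $\U_\theta$.

\begin{assumption}[Random shift]\label{ass:shift}
Before the first round, $\theta$ is drawn from a density on $\Theta$ that is bounded by $\phi$. It is not revealed to the principal.
\end{assumption}

For example, start from any production function $p^0$ and any $\eta\in(0,1]$, and draw $\zeta$ uniformly from $\Delta_m$. Then $(1-\eta)p^0+\eta\zeta$ is of this form, with $p=(1-\eta)p^0+\eta\one/m$ and $\phi=d!/\eta^d$. Note that $\phi\ge2^{-d}$ always.

\subsection{Geometry of near-optimal contracts}
As in \cite{ai}, we work with payment differences. For $y\in\R^d$, set $y_m=0$ and define, for $1\le i\le m$,
\[
\alpha_i(y)=y_i-\min_{j\le m}y_j,\qquad\beta_i(y)=\max\{\alpha_i(y)-1,0\}.
\]
Then $\xi(y):=\alpha(y)-\beta(y)$ lies in $\X$. Put
\[
f_\theta(y):=\U_\theta(\xi(y))-\|\beta(y)\|_1 .
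\]
By \eqref{eq:shift}, an optimal contract has a zero entry, so it equals $\xi(y)$ for some $y$ with $\beta(y)=0$. Hence $f_\theta^\star:=\max f_\theta=\max_\X\U_\theta\in[-1,1]$. Write $\gamma_\theta:=f_\theta^\star-f_\theta$ for the \emph{gap}. Posting $\xi(y)$ incurs regret at most $\min\{2,\gamma_\theta(y)\}$.

\begin{lemma}[Reduction]\label{lem:red}
Under Assumption~\ref{ass:reg} there is a convex $\Lambda$-Lipschitz function $K:\R^d\to\R$, with $1\le\Lambda\le C(1+LB)$, such that for all $\theta,\theta'\in\Theta$ and $y,y'\in\R^d$,
\begin{gather}
f_\theta+K\text{ is convex},\tag{F1}\label{F1}\\
\ip{\theta-\theta'}{y-y'}\le2\gamma_\theta(y)+2\gamma_{\theta'}(y'),\tag{F2}\label{F2}\\
\gamma_\theta(y)\ge\|y\|_\infty-1.\tag{F3}\label{F3}
\end{gather}
\end{lemma}

The proof is in Appendix~\ref{app:red}. Fix $\eps\in(0,1]$, and define the \emph{cell} at $y$ by
\[
M(y)=M_\eps(y):=\{h\in\R^d:\ K(y+h)+K(y-h)-2K(y)\le\eps\}.
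\]
Cells do not depend on $\theta$, and the principal does not know them. By \eqref{F1}, the gaps at $y+h$ and $y-h$ sum to at most $2\gamma_\theta(y)+\eps$ when $h\in M(y)$. In particular,
\begin{equation}\label{eq:cellgap}
\gamma_\theta(y+h)\le2\gamma_\theta(y)+\eps\qquad\text{for all }h\in M(y).
\end{equation}
Each cell is a symmetric convex body. It contains the ball of radius $\eps/(2\Lambda)$, and it is bounded by \eqref{eq:cellgap} and \eqref{F3}. Convexity gives $\frac12M_\eps(y)\subseteq M_{\eps/2}(y)\subseteq M_\eps(y)$. We write $Z^\circ$ for the polar of a body $Z$.

\begin{lemma}[Cells]\label{lem:cells}
\leavevmode
\begin{enumerate}
\item If $z-y\in\frac18M(y)$, then $\frac14M(y)\subseteq M(z)\subseteq4M(y)$.
\item $\displaystyle\int_{\R^d}\frac{\vol(\eps M(y)^\circ)}{\vol M(y)}\,dy\le C\Lambda^d$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:cells}. Now define
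\[
S_\theta=S_{\theta,\eps}:=\{y:\gamma_\theta(y)\le20\eps\},\qquad W_\eps(\theta):=\int_{S_\theta}\frac{dy}{\vol M(y)}.
\]
The quantity $W_\eps$ measures the number of near-optimal cells. For $N>0$, call $\theta$ \emph{$(\eps,N)$-visible} if, for every maximizer $y^\star$ of $f_\theta$ and every symmetric convex body $Z$,
\begin{equation}\label{eq:visible}
y^\star+Z\subseteq\conv S_\theta+[-\eps,\eps]^d\quad\Longrightarrow\quad\vol Z\le N\vol M(y^\star).
\end{equation}
The next result says that near-optimal cells are few on average, and that the optimal cell is rarely much smaller than its surroundings. Neither bound depends on $\eps$.

\begin{proposition}[Isolation]\label{prop:iso}
Under Assumptions~\ref{ass:reg} and~\ref{ass:shift}, put $\kappa=\phi\Lambda^d$. Then $\E[W_\eps(\theta)]\le C\kappa$, and $\theta$ is $(\eps,N)$-visible outside an event of probability at most $C\kappa/N$.
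\end{proposition}
The proof is in Appendix~\ref{app:iso}.

\subsection{Description of the algorithm}
Let $T\ge3$, and set
\[
\lambda=\log T,\qquad\eps_j=2^{-j},\qquad N_j=\eps_j\sqrt T/\lambda,\qquad C_0=4(512d^2)^d.
\]
Let $J\ge0$ be the last index with $N_J\ge1$. The algorithm stores an incumbent $\hat y$ and a lower bound $\ell$ on its value. Initially $\hat y=0$ and $\ell=-1$.

To \emph{estimate} a point $y$ at accuracy $\eps$, post $\xi(y)$ repeatedly. After $s$ postings, compute
\[
\underline f=(\text{average of the $s$ rewards})-\|\beta(y)\|_1-r_s,\qquad r_s=\sqrt{6\lambda/s}.
\]
Stop at the first $s$ with $2r_s\le\max\{\eps,(\ell-\underline f)/2\}$, and return $\underline f$. If the returned value exceeds $\ell$, replace $(\hat y,\ell)$ by $(y,\underline f)$.

For a polytope $P$ and $z\in P$, let $Z_P(z):=(P-z)\cap(z-P)$. This is the Macbeath region of $P$ at $z$, translated to the origin. It serves as an observable substitute for the cell at $z$.

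\medskip
\noindent\textbf{Algorithm 1} (\texttt{Reflection Search}). Start with the single region $[-2,2]^d$. In phase $j=0,\dots,J$, perform the following steps, with all estimates at accuracy $\eps_j$.
\begin{enumerate}
\renewcommand{\labelenumi}{\arabic{enumi}.}
\item \emph{Sample.} Draw $\lceil C_0N_j\lambda\rceil$ independent uniform points from each region, and estimate them all.
\item \emph{Select.} Let $\mathcal Y$ be the set of these points whose estimate is at least $\ell-2\eps_j$. Put $P=\conv\mathcal Y+[-\eps_j,\eps_j]^d$, and let the set $\mathcal C$ of \emph{centers} be empty.
\item \emph{Reflect.} Take each $y\in\mathcal Y$ in turn. Skip it if $y-z\in\frac12Z_P(z)$ for some $z\in\mathcal C$. Otherwise, estimate the two points $z\pm6(y-z)$ for every $z\in\mathcal C$.
\begin{itemize}
\item If both estimates are at least $\ell-18\eps_j$ for some $z$, choose one such $z$ and replace $P$ by the convex hull of $P$ and these two points.
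\item If not, add $y$ to $\mathcal C$. If now $|\mathcal C|>N_j$, end the search.
\end{itemize}
\item \emph{Refine.} Replace the regions by the polytopes $z+8d\,Z_P(z)$, $z\in\mathcal C$.
\end{enumerate}
After phase $J$, or once the search is ended in Step 3, post $\xi(\hat y)$ in all remaining rounds. The run is cut off after $T$ rounds.
\medskip

The purpose of Step 3 is as follows. If two selected points are close in the geometry of the unknown cells, then their reflections are near-optimal by \eqref{eq:cellgap}. A new center therefore certifies a new cell. A successful reflection enlarges some $Z_P(z)$ by a constant factor, which can happen only logarithmically often.

\subsection{Regret bound}

\begin{theorem}[Square-root smoothed regret]\label{thm:main}
Let Assumption~\ref{ass:reg} hold and let $T\ge3$. Algorithm 1, which uses only $m$, $T$ and the observed rewards, has the following guarantees.
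\begin{enumerate}
\item Under Assumption~\ref{ass:shift}, with the expectation taken also over $\theta$,
\[
\E[\tilde R_T]\le C\phi(1+LB)^{m-1}\sqrt T(\log T)^2 .
\]
\item Suppose that the algorithm is restarted on epochs of lengths $4,8,16,\dots$. Then, for Lebesgue-almost every $\theta\in\Theta$, almost surely $\tilde R_T=\mathcal O(\sqrt T(\log T)^4)$ as $T\to\infty$.
\item For every fixed $\theta\in\Theta$, including $\theta=0$, we have $\E[\tilde R_T]\le C(1+LB)\,T^{1-1/(2m)}\log T$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first bound the regret for a fixed $\theta$, and then average. Drop $\theta$ from the notation, fix a maximizer $y^\star$ of $f$, and write $M_j^\star=M_{\eps_j}(y^\star)$ and $W_j=W_{\eps_j}(\theta)$. All statements refer to the part of the run executed before the cutoff.

\textit{Step 1: estimates.} By Hoeffding's inequality, an average of $s$ rewards is within $r_s$ of its mean, except with probability $2T^{-3}$. There are at most $T$ estimates and $T$ values of $s$. So, except with probability $2/T$, all averages are this accurate. We work on this event. Then $f(y)-2r_s\le\underline f\le f(y)$ at all times, and $-1\le\ell\le f(\hat y)\le f^\star$.

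When an estimate stops, either $f(y)-\underline f\le\eps$ or $f(y)-\underline f\le(\ell-\underline f)/2$. The latter gives $f(y)-\underline f\le\ell-f(y)\le\gamma(y)$. The returned value thus satisfies
\begin{equation}\label{eq:est}
f^\star-2\max\{\gamma(y),\eps\}\le\underline f\le f(y).
\end{equation}
Put $b=\max\{\eps,\ell-f(y)\}$. The estimate continues only while $4r_s>b$, so it lasts at most $1+96\lambda/b^2\le C\lambda/\eps^2$ rounds. Each round has regret at most $(f^\star-\ell)+\min\{2,b\}$. Hence an estimate lasting $s$ rounds has regret at most
\begin{equation}\label{eq:cost}
s(f^\star-\ell)+C\lambda/\eps .
\end{equation}

\textit{Step 2: the number of estimates.} Let $k_j\le N_j+1\le2N_j$ be the number of centers created in phase $j$, and put $k_{-1}=1$. Every selected point and every reflection added to $P$ has $f\ge-19$. By \eqref{F3}, $P\subseteq[-22,22]^d$.

Suppose that $P$ is enlarged at the center $z$, and let $Z$ be the set $Z_P(z)$ just before. Since $y$ was not skipped, $h=6(y-z)\notin3Z$. The new set $Z_P(z)$ contains both $Z$ and $\frac12h+\frac12Z$, which are disjoint. Its volume is therefore at least $(1+2^{-d})\vol Z$. The set $Z_P(z)$ never shrinks and always contains $[-\eps_j,\eps_j]^d$. Hence each center is used in at most $C\lambda$ enlargements.

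It follows that at most $C\lambda k_j$ points of $\mathcal Y$ are not skipped. Each needs at most $2k_j$ estimates. The number $n_j$ of estimates in phase $j$ thus satisfies $n_j\le C\lambda(k_{j-1}N_j+k_j^2)$, which gives
\begin{equation}\label{eq:calls}
n_j\,\lambda/\eps_j\le C\lambda\sqrt T\,(k_{j-1}+k_j).
\end{equation}

\textit{Step 3: sampling the optimal cell.} Consider the following property at the start of phase $j$:
\begin{equation}\tag{$I_j$}
\text{some region $Q$ has }\ y^\star+M_j^\star\subseteq Q\ \text{ and }\ \vol Q\le2(64d)^dN_j\vol M_j^\star .
\end{equation}
We may assume $N_0\ge\Lambda^d$, since otherwise the bounds in (i) and (iii) follow from $\tilde R_T\le2T$. Then $(I_0)$ holds. The inclusion follows from \eqref{eq:cellgap} and \eqref{F3}, and the volume bound holds because $M_0^\star$ contains a cube of side $1/(\Lambda\sqrt d)$.

Choose $h_1,\dots,h_d\in M_j^\star$ with maximal absolute determinant, and put $O=\conv\{\pm h_i\}$. By Cramer's rule, $O\subseteq M_j^\star\subseteq dO$. The $2d+1$ \emph{targets}
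\[
y^\star+\tfrac18O,\qquad y^\star\pm\tfrac12h_i+\tfrac18O\quad(1\le i\le d)
\]
lie in $y^\star+M_j^\star$ and have volume at least $(8d)^{-d}\vol M_j^\star$. Under $(I_j)$, one draw from $Q$ hits a given target with probability at least $2/(C_0N_j)$. So all the draws miss it with probability at most $T^{-2}$. After discarding an event of probability at most $C/T$, we may assume that all targets are hit in every phase for which $(I_j)$ holds.

In such a phase, the points in the targets have gap at most $\eps_j$, by \eqref{eq:cellgap}. By \eqref{eq:est} they belong to $\mathcal Y$, and from the selection step onwards
\begin{equation}\label{eq:level}
\ell\ge f^\star-2\eps_j .
\end{equation}
Points of $\mathcal Y$ therefore have gap at most $4\eps_j$, and added reflections have gap at most $20\eps_j$. Thus
\begin{equation}\label{eq:P}
P\subseteq\conv S_{\theta,\eps_j}+[-\eps_j,\eps_j]^d .
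\end{equation}

\textit{Step 4: the number of centers.} Assume $(I_j)$, and take all cells at accuracy $\eps_j$. Let $z$ and $y$ be centers, with $z$ created first. If $6(y-z)\in M(z)$, then both reflections have gap at most $9\eps_j$ by \eqref{eq:cellgap}. By \eqref{eq:est} they would have passed the test. Hence $y-z\notin\frac16M(z)$.

The sets $z+\frac1{128}M(z)$, $z\in\mathcal C$, are consequently disjoint. Indeed, a point common to the sets of $y$ and $z$ would give $M(y)\subseteq16M(z)$ by Lemma~\ref{lem:cells}(i), and then $y-z\in\frac{17}{128}M(z)\subseteq\frac16M(z)$. Each of these sets lies in $S_{\theta,\eps_j}$. By the same lemma, each contributes at least $512^{-d}$ to $W_j$. Therefore
\begin{equation}\label{eq:centers}
k_j\le512^dW_j .
\end{equation}

\textit{Step 5: propagation.} Call the index $j$ \emph{good} if $512^dW_j\le N_j$ and $\theta$ is $(\eps_j,N_j)$-visible. This depends on $\theta$ but not on the run. We claim that $(I_j)$ implies $(I_{j+1})$ when $j<J$ is good.

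By \eqref{eq:centers}, the search is not ended in phase $j$. Let $Z(\cdot)=Z_P(\cdot)$ for the final polytope $P$ of the phase. We use the elementary implication
\begin{equation}\label{eq:mac}
y-z\in\tfrac12Z(z)\quad\Longrightarrow\quad\tfrac12Z(z)\subseteq Z(y)\subseteq\tfrac32Z(z).
\end{equation}
The first inclusion is immediate. The second holds because $z=\frac23y+\frac13(z-2(y-z))$ and $z-2(y-z)\in P$.

Since $P$ meets every target, comparing support functions gives $y^\star+\frac38O\subseteq P$. Let $y\in\mathcal Y$ lie in $y^\star+\frac18O$. Then $Z(y)\supseteq\frac14O$, so $y^\star-y\in\frac12Z(y)$. Whichever case of the reflection step applied to $y$, some center $z$ has $y-z\in\frac12Z(z)$. Now \eqref{eq:mac} gives
\[
Z(z)\supseteq\tfrac16O\supseteq\tfrac1{6d}M_j^\star,\qquad y^\star-z\in\tfrac54Z(z),\qquad Z(z)\subseteq4Z(y^\star).
\]
By the first two relations, the new region $Q=z+8d\,Z(z)$ contains $y^\star+M_j^\star$, and hence $y^\star+M_{j+1}^\star$. By the third relation, \eqref{eq:P} and \eqref{eq:visible},
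\[
\vol Q\le(32d)^d\vol Z(y^\star)\le(32d)^dN_j\vol M_j^\star\le2(64d)^dN_{j+1}\vol M_{j+1}^\star .
\]
This proves the claim.

\textit{Step 6: regret for fixed $\theta$.} Let $i\le J$ be such that all indices $j<i$ are good. Then $(I_0),\dots,(I_i)$ hold.

Throughout a phase $j\le i$ we have $f^\star-\ell\le4\eps_j$. This is trivial for $j=0$, and otherwise it follows from \eqref{eq:level} for phase $j-1$. So each estimate in that phase has regret at most $C\lambda/\eps_j$. By \eqref{eq:calls} and \eqref{eq:centers}, these phases contribute at most $C\lambda\sqrt T(1+\sum_{j\le i}W_j)$.

After phase $i$ we have $f^\star-\ell\le2\eps_i$. The first terms in \eqref{eq:cost} and the final postings of $\xi(\hat y)$ thus contribute at most $2\eps_iT$ in total. For $j>i$ we have $k_{j-1}+k_j\le6N_j$. By \eqref{eq:calls}, the second terms in \eqref{eq:cost} contribute at most $C\sum_{j>i}\eps_jT\le C\eps_iT$. The discarded events contribute at most $C$ in expectation. Altogether,
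\begin{equation}\label{eq:master}
\E[\tilde R_T\mid\theta]\le C\lambda\sqrt T\Big(1+\sum_{j\le i}W_j\Big)+C\eps_iT .
\end{equation}

\textit{Step 7: conclusion.} For (i), let $i$ be the first index that is not good, or $J$ if there is none. By Proposition~\ref{prop:iso} and Markov's inequality, $j$ fails to be good with probability at most $C\kappa/N_j$. Since $\eps_j/N_j=\lambda/\sqrt T$, $N_J<2$, $J+1\le C\lambda$ and $\kappa\ge2^{-d}$,
\[
\E[\eps_i]\le\eps_J+\sum_{j\le J}\frac{C\kappa\,\eps_j}{N_j}\le\frac{C\kappa\lambda^2}{\sqrt T},\qquad\E\sum_{j\le J}W_j\le C\kappa\lambda .
\]
Substituting into \eqref{eq:master} proves (i).

For (ii), we may assume $\vol\Theta>0$ and draw $\theta$ uniformly from $\Theta$. Let $R^{(k)}\ge0$ be the regret of the epoch of length $2^k$. By (i), the series $\sum_k2^{-k/2}k^{-4}R^{(k)}$ has finite expectation. Its terms are thus almost surely bounded. Summing over epochs and applying Fubini's theorem proves (ii).

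For (iii), recall that $S_{\theta,\eps_j}\subseteq[-21,21]^d$ and that every cell contains a ball of radius $\eps_j/(2\Lambda)$. So there is $C_1\ge1$, depending only on $m$, such that $W_j\le C_1(\Lambda/\eps_j)^d$ and such that $j$ is good whenever $N_j\ge C_1(\Lambda/\eps_j)^d$. The last condition reads $\eps_j\ge\eps_*:=(C_1\Lambda^d\lambda/\sqrt T)^{1/m}$. If $\eps_*\le1$, let $i$ be the last index with $\eps_i\ge\eps_*$. Then $i\le J$ and $1+\sum_{j\le i}W_j\le3N_i$, so \eqref{eq:master} is at most $C\eps_*T$. If $\eps_*>1$, this bound is trivial. This proves (iii).
\end{proof}

The argument uses the contract model only through \eqref{F1}--\eqref{F3}. It therefore gives a general bandit result.

\begin{corollary}[Tilted DC bandits]\label{cor:dc}
Let $g_1,g_2$ be unknown convex $\Lambda_0$-Lipschitz functions on $[0,1]^d$. Let $\theta\in[-\frac12,\frac12]^d$ be hidden, with density at most $\phi$. Suppose that each query $x$ returns an independent reward in $[-1,1]$ with mean $g_1(x)-g_2(x)-\ip\theta x$. Then an algorithm that knows only $d$ and $T\ge3$ has expected regret at most $C_d\,\phi(1+\Lambda_0)^d\sqrt T(\log T)^2$ against the global maximum.
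\end{corollary}
The proof is in Appendix~\ref{app:red}.

\begin{example}[Vehicle-to-grid with continuous participation]
In the application of \cite{mallick}, there are two outcomes and a vehicle owner either participates or declines. Let the owner instead choose a discharge level $a\in[0,1]$. Allow any continuous degradation cost, a shock $wa$ with $w\sim\mathcal N(0,\sigma^2)$, and a $C^2$ probability of the high outcome. If the baseline of that probability is shifted as in Assumption~\ref{ass:shift}, the aggregator's expected regret is $\mathcal O(\phi(1+L/\sigma)\sqrt T(\log T)^2)$.
\end{example}

\section{Main Result III: Necessity of the Shock and the Shift}

\begin{theorem}[Lower bounds]\label{thm:lower}
For every $m\ge2$ there are positive constants $c_m,L,B,\phi$, depending only on $m$, with the following property. Fix any horizon $T$ and any algorithm, even one that observes the outcomes.
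\begin{enumerate}
\item Some instance satisfying Assumptions~\ref{ass:reg} and~\ref{ass:shift} has $\E[\tilde R_T]\ge c_m\sqrt T$.
\item Some instance with $w=0$ that satisfies Assumption~\ref{ass:shift} has $\E[\tilde R_T]\ge c_mT^{(m+1)/(m+3)}$. It has $\A=[0,1]^{m-1}$, an affine production function and unique best responses.
\item Some instance with $\theta=0$ that satisfies Assumption~\ref{ass:reg} has $\E[\tilde R_T]\ge c_mT^{2/3}$.
\end{enumerate}
\end{theorem}

Part (ii) separates the deterministic agent from the stochastic one. Parts (i) and (iii) adapt the pricing constructions of \cite{broder} and \cite{kl}; see also \cite{poiani} for a bound similar to (iii).

\begin{proof}
\textit{Common construction.} Let $\mu=1/(2d)$, $v=(1,\dots,1,0)$, $\A\subseteq[0,1]^d$ and $\delta(a)=\mu a$. Put $p_i(a)=\mu(\frac14+a_i)$ for $i\le d$, and give the remaining mass to outcome $m$. Assumption~\ref{ass:reg}(ii) holds with $L=\sqrt d$. Write $\vartheta=\frac14\one+\theta/\mu$. In (i) and (ii), $\vartheta$ is uniform on $[\frac18,\frac38]^d$, so $\phi=(8d)^d$.

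For a contract $x$, let $y=(x_i-x_m)_{i\le d}$, let $y^+$ be its positive part, and let $g(y)$ be the agent's mean action. Outcome $i\le d$ has probability $\mu(\vartheta_i+g_i(y))$. Since $y^+-y\le x_m\one$,
\begin{equation}\label{eq:lbU}
\U_\theta(x)=\mu\ip{\one-y}{\vartheta+g(y)}-x_m\le\mu\ip{\one-y^+}{\vartheta+g(y)},
\end{equation}
with equality when $x_m=0$. All outcome probabilities are at least $\mu/8$. Changing $\vartheta+g(y)$ by a vector $u$ within this family therefore gives a one-round Kullback--Leibler divergence of at most $C|u|^2$.

We also use a standard estimate \cite{auer}. Consider $H$ environments that differ from a reference environment only on pairwise disjoint sets of contracts, with one-round divergence at most $\chi$. Let $T_e$ count the rounds spent in the set of environment $e$, and let $\E_0$ refer to the reference. The chain rule and Pinsker's inequality give $\E_e[T_e]\le\E_0[T_e]+T\sqrt{\chi\,\E_0[T_e]/2}$. Hence
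\begin{equation}\label{eq:needle}
\frac1H\sum_e\E_e[T_e]\le T\Big(\frac1H+\sqrt{\frac{\chi T}{2H}}\Big).
\end{equation}
Finally, fix $\psi\in C_c^\infty((0,1)^d)$ with $|\nabla\psi|\le\frac18$ and $\|\nabla^2\psi\|\le\frac14$, such that $\nabla\psi=c_0\one$ at some point, where $c_0>0$.

\textit{Part (i).} Take $\A=\{0,1\}^d$ and $c=0$. Let $-w$ be uniform on $[0,1/s]^d$, where $s\in\{1,1-\tau\}$ and $\tau=T^{-1/4}/4$. The total variation of the density is at most $2d$, and $g(y)=sy^+$. By \eqref{eq:lbU}, the regret of a round is at least $\mu s|y^+-y^{\vartheta,s}|^2$, where $y^{\vartheta,s}=(\one-\vartheta/s)/2$.

For $\vartheta\in[\frac18,\frac14]^d$, compare the parameters $(\vartheta,1)$ and $(\vartheta',1-\tau)$, where $\vartheta'=\vartheta+\tau y^{\vartheta,1}\in[\frac18,\frac38]^d$. Let $R$ and $R'$ be the two expected regrets. The two optima are at least $\tau/8$ apart. The two vectors $\vartheta+g(y)$ differ by $\tau(y^{\vartheta,1}-y^+)$, so the divergence between the laws of the histories is at most $C\tau^2R$. Apply the Bretagnolle--Huber inequality \cite[Theorem~14.2]{lattimore} to the event that $|y_t^+-y^{\vartheta,1}|\ge\tau/16$ in at least half of the rounds. It gives
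\[
R+R'\ge c_m\tau^2T\exp(-C\tau^2R).
\]
Whether or not $R\le\sqrt T$, we obtain $R+R'\ge c_m\sqrt T$. The map $\vartheta\mapsto\vartheta'$ is affine, with Jacobian $(1-\tau/2)^d$. Integrating over $\vartheta$ shows that one of the two values of $s$ satisfies (i).

\textit{Part (ii).} For an integer $l$, put $k=\lceil d/c_0\rceil l$ and $r=1/(4kl)$. Divide $[\frac14,\frac12]^d$ into $k^d$ equal blocks, and divide each block into $l^d$ cubes of side $r$. In each block, independently mark one uniformly chosen cube $z+[0,r)^d$. Define
\[
V(y)=\max_{a\in[0,1]^d}\big\{\ip ya-\tfrac12|a|^2\big\}+\sum_{z\text{ marked}}r^2\psi\Big(\frac{y-z}r\Big).
\]
The first term has identity Hessian on $(0,1)^d$. So $V$ is convex and continuously differentiable, with $\nabla V\in[0,1]^d$. Its conjugate $V^*$ is finite exactly on $[0,1]^d$ and is continuous there \cite[Theorem~10.2]{rockafellar}. With $\A=[0,1]^d$ and $c=\mu V^*$, the unique best response is $g(y)=\nabla V(y)$. It equals $y^+$ outside the marked cubes.

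Fix $\vartheta$, and put $y^\circ=(\one-\vartheta)/2\in[\frac5{16},\frac7{16}]^d$ and $U^\circ=\mu|\one+\vartheta|^2/4$. The right side of \eqref{eq:lbU} equals
\[
U^\circ-\mu|y^+-y^\circ|^2+\mu\ip{\one-y^+}{g(y)-y^+}.
\]
The last term is at most $\mu\sqrt d\,r$, and it is at least $\mu c_0r/2$ somewhere in every marked cube. A block has squared diameter $d/(16k^2)\le c_0r/4$. Using the block of $y^\circ$, we get $\max\U_\theta\ge U^\circ+\mu c_0r/4$.

On the other hand, a contract can have utility above $U^\circ$ only if $y$ lies in the marked cube of a block within distance $d^{1/4}\sqrt r$ of $y^\circ$. There are at most $C$ such blocks. For each of them, condition on the marks of all other blocks. Then apply \eqref{eq:needle} with $H=l^d$ and $\chi=Cr^2\le Cl^{-4}$, taking as reference the instance with no mark in this block. The expected number of rounds with utility above $U^\circ$ is at most $CT(l^{-d}+\sqrt{Tl^{-d-4}})$.

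This is at most $T/2$ for $l=\lceil C'T^{1/(d+4)}\rceil$, where $C'$ is large and depends only on $m$. Averaged over the marks and $\vartheta$, the regret is then at least $\mu c_0rT/8\ge c_mT^{(d+2)/(d+4)}$. The marks are independent of $\vartheta$, so some fixed choice of marks satisfies (ii).

\textit{Part (iii).} It suffices to treat $m=2$, since the worthless outcome can be split into $m-1$ equally likely copies. Take $\A=\{0,1\}$, $c=0$ and $\vartheta=\frac14$. Then $g$ is the distribution function of $-w$. Let the reference be $g_0(y)=\frac1{4(1-y)}-\frac14$ on $[0,\frac45]$, extended by $0$ and $1$. By \eqref{eq:lbU} the utility is at most $\frac18$, with equality when $x_2=0$ and $y\in[0,\frac45]$.

Divide $[\frac14,\frac12]$ into $H$ intervals $[z,z+r)$ with $r=1/(4H)$. For each of them, set $g(y)=g_0(y)+r\psi'((y-z)/r)$. This is a distribution function, and the total variation of its density is bounded independently of $r$. Its optimal utility is at least $\frac18+c_0r/4$, while the utility outside the interval is at most $\frac18$. Apply \eqref{eq:needle} with $\chi=Cr^2$ and $H=\lceil C'T^{1/3}\rceil$. For large $C'$, some instance spends at least $T/2$ rounds outside its interval in expectation. This proves (iii).
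\end{proof}

\section{Limitations and Future Work}

\textit{Constants.} The number of outcomes affects neither the power of $T$ nor the power of $\log T$ in Theorem~\ref{thm:main}(i). It does enter the leading constant, at least exponentially. The constants in Algorithm 1 were chosen for the proof, and we make no claim about its performance at practical horizons. The optimal logarithmic factor is open.

\textit{Exceptional instances.} The square-root guarantees hold on average over the shift and for almost every shift. By Theorem~\ref{thm:lower}(iii), no such bound holds uniformly over unshifted instances. We have not determined the exact worst-case exponent under Assumption~\ref{ass:reg} for general $m$, nor the exact smoothed exponent without a shock.

\textit{Regularity.} Assumption~\ref{ass:reg} asks more of the shock density and of $p$ than the continuity theorem of \cite{mallick} does. We do not know whether our rate survives when $p$ is only Lipschitz in the embedding.

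\appendix
\section{Technical Proofs}

\subsection{Proof of Proposition~\ref{prop:rkhs}}\label{app:rkhs}
Write $\arcsin t=\sum_jb_jt^j$, where $b_j\ge0$ and $\sum_jb_j<\infty$. Every $h\in\mathcal H_k$ has the form $h(x)=H(z(x))$, where
\[
H(z)=\sum_j\sqrt{b_j}\,\ip{h_j}{z^{\otimes j}},\qquad\sum_j|h_j|^2<\infty .
\]
By the Cauchy--Schwarz inequality, the series converges uniformly on the complex unit ball. So $H$ is bounded and holomorphic there. The map $t\mapsto z(t\one)$ is real analytic on $\R$ and takes values in the open unit ball. Hence $t\mapsto H(z(t\one))$ is bounded and real analytic on $\R$. If it were equal to $h(0)-t$ on $[0,1]$, it would be equal to it on all of $\R$, contradicting boundedness.\qed

\subsection{Proofs of Lemma~\ref{lem:red} and Corollary~\ref{cor:dc}}\label{app:red}
By Theorem~\ref{thm:dc}(ii), the functions $K_0$ and $\U_\theta+K_0$ are convex and $\Lambda_1$-Lipschitz on $\X$, with $\Lambda_1\le C(1+LB)$ uniformly in $\theta$. Extend them to $\R^m$ with the same properties.

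We use a standard composition argument (cf.\ \cite{hartman}). If $H$ is convex and $\Lambda_1$-Lipschitz, then $(a,b)\mapsto H(a-b)+\Lambda_1\sum_i(a_i+b_i)$ is convex and nondecreasing in every coordinate. The functions $\alpha_i$ and $\beta_i$ are convex, so $H\circ\xi+\Lambda_1\sum_i(\alpha_i+\beta_i)$ is convex. Applying this to $H=K_0$ and to $H=\U_\theta+K_0$ shows that
\[
K=K_0\circ\xi+\Lambda_1\sum_i(\alpha_i+\beta_i)+\|\beta\|_1
\]
is convex and satisfies \eqref{F1}. It is $C(1+LB)$-Lipschitz.

Next, $\gamma_\theta(y)\ge\|\beta(y)\|_1\ge\max_i\alpha_i(y)-1\ge\|y\|_\infty-1$, which gives \eqref{F3}. Finally, $\ip{\xi(y)}{\bar\theta}=\ip y\theta-\ip{\beta(y)}{\bar\theta}$. Therefore
\begin{align*}
\gamma_\theta(y)+\gamma_{\theta'}(y')&\ge f_\theta(y')-f_\theta(y)+f_{\theta'}(y)-f_{\theta'}(y')\\
&=\ip{\theta-\theta'}{y-y'}+\ip{\bar\theta-\bar\theta'}{\beta(y')-\beta(y)}.
\end{align*}
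The vector $\bar\theta-\bar\theta'$ is a difference of probability vectors, so its entries lie in $[-1,1]$. The last term is thus at least $-\gamma_\theta(y)-\gamma_{\theta'}(y')$. This proves \eqref{F2} and the lemma.

For the corollary, let $\Theta$ be the support of $\theta$. Take $\alpha_i=\max\{y_i,0\}$ and $\beta_i=\max\{y_i-1,0\}$ for $i\le d$, so that $\xi=\alpha-\beta$ is the projection onto $[0,1]^d$. Take $K_0=g_2$. Replace the penalty $\|\beta(y)\|_1$ by the convex function $\|y-\xi(y)\|_1$ in $f_\theta$, in $K$ and in the algorithm. Since $\ip{\xi(y)}\theta=\ip y\theta-\ip{y-\xi(y)}\theta$ and $\|\theta-\theta'\|_\infty\le1$, the argument above gives \eqref{F1}--\eqref{F3} with $\Lambda\le C_d(1+\Lambda_0)$. The proofs of Proposition~\ref{prop:iso} and Theorem~\ref{thm:main}(i) then apply unchanged.\qed

\subsection{Proof of Lemma~\ref{lem:cells}}\label{app:cells}
Subtracting an affine function from $K$ does not change the cells. When arguing at one point $y$, we may thus normalize so that $K\ge K(y)=0$.

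\textit{Part (i).} With this normalization, $0\le K\le\eps$ on $y+M(y)$. Suppose $z-y\in\frac12M(y)$. For $h\in\frac12M(y)$ we have $K(z+h)+K(z-h)-2K(z)\le2\eps$, so $h/2\in M(z)$. Thus $\frac14M(y)\subseteq M(z)$. If $z-y\in\frac18M(y)$, it follows that $y-z\in\frac12M(z)$. Exchanging $y$ and $z$ gives the other inclusion.

\textit{Part (ii).} Let
\[
A_y=\{g:\ K(z)\ge K(y)+\ip g{z-y}-\eps\ \text{ for all }z\}
\]
be the $\eps$-subdifferential. It is a compact convex subset of the ball of radius $\Lambda$. Its support function is $h\mapsto\inf_{t>0}(K(y+th)-K(y)+\eps)/t$ \cite[Section~23]{rockafellar}.

We first show that $A_y-A_y\supseteq\frac\eps2M(y)^\circ$. Normalize at $y$, which only translates $A_y$. The support function is then nonnegative. If $h\notin M(y)$, then $K(y+h)>\eps/2$ after possibly replacing $h$ by $-h$. The quotient above is at least $\eps$ for $t\le1$, and by convexity it is at least $\eps/2$ for $t\ge1$. So the support function of $A_y-A_y$ is at least $\eps/2$ outside $M(y)$. This proves the inclusion.

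By John's theorem, $g_0+E\subseteq A_y\subseteq g_0+dE$ for some point $g_0$ and some centered ellipsoid $E$. Hence $E\supseteq\frac\eps{4d}M(y)^\circ$. It follows that the set
\[
A_y'=\big\{g:\ g+\tfrac\eps{8d}M(y)^\circ\subseteq A_y\big\}
\]
has volume at least $(8d)^{-d}\vol(\eps M(y)^\circ)$.

Fix $g$, and let $Y_g=\{y:g\in A_y'\}$. Take $y,z\in Y_g$ and $u\in M(y)^\circ$. Then $g+\frac\eps{8d}u\in A_y$ and $g\in A_z$. Adding the two defining inequalities gives $\frac\eps{8d}\ip u{z-y}\le2\eps$. So $Y_g\subseteq y+16d\,M(y)$ for every $y\in Y_g$. In particular $\vol Y_g\le(16d)^d\vol M(y)$ for these $y$, and hence $\int_{Y_g}dy/\vol M(y)\le(16d)^d$. By Tonelli's theorem,
\[
\int_{\R^d}\frac{\vol A_y'}{\vol M(y)}\,dy=\int_{|g|\le\Lambda}\int_{Y_g}\frac{dy}{\vol M(y)}\,dg\le C\Lambda^d .
\]
Together with the lower bound on $\vol A_y'$, this proves (ii).\qed

\subsection{Proof of Proposition~\ref{prop:iso}}\label{app:iso}
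Let $\Theta_y=\{\theta\in\Theta:y\in S_\theta\}$. For $\theta,\theta'\in\Theta_y$ and $h\in M(y)$, \eqref{F2} and \eqref{eq:cellgap} give
\[
\ip{\theta-\theta'}h\le2\gamma_\theta(y+h)+2\gamma_{\theta'}(y)\le122\eps .
\]
Hence $\vol\Theta_y\le122^d\vol(\eps M(y)^\circ)$. By Tonelli's theorem and Lemma~\ref{lem:cells}(ii),
\[
\E[W_\eps(\theta)]\le\phi\int_{\R^d}\frac{\vol\Theta_y}{\vol M(y)}\,dy\le C\kappa .
\]

For the second claim, fix $N'>0$ and call $y$ \emph{rare} if $\vol\Theta_y<\vol(\eps M(y)^\circ)/N'$. Let $W'(\theta)$ be the integral defining $W_\eps(\theta)$, restricted to rare points. The same computation gives $\E[W']\le C\kappa/N'$. So $W'(\theta)<32^{-d}$ outside an event of probability at most $C\kappa/N'$.

Fix such a $\theta$ and a maximizer $y^\star$ of $f_\theta$. The set $y^\star+\frac18M(y^\star)$ lies in $S_\theta$. By Lemma~\ref{lem:cells}(i), it contributes at least $32^{-d}$ to $W_\eps(\theta)$. It therefore contains a point $y$ that is not rare. Since $y^\star-y\in M(y)$, every $\theta'\in\Theta_y$ has $\gamma_{\theta'}(y^\star)\le41\eps$. By \eqref{F2},
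\[
\ip{\theta-\theta'}{z-y^\star}\le122\eps\qquad\text{for all }z\in S_\theta,\ \theta'\in\Theta_y .
\]
By linearity, the left side is at most $(122+2d)\eps$ for all $z\in\conv S_\theta+[-\eps,\eps]^d$.

Let $Z$ satisfy the hypothesis of \eqref{eq:visible}. Then $\theta-\Theta_y\subseteq(122+2d)\eps Z^\circ$. Since $y$ is not rare, $\vol Z^\circ\ge c_m\vol(M(y)^\circ)/N'$. For symmetric convex bodies, John's theorem bounds the product $\vol Z\cdot\vol Z^\circ$ above and below by positive constants depending only on $d$. Consequently
\[
\vol Z\le CN'\vol M(y)\le C_2N'\vol M(y^\star),
\]
where $C_2$ depends only on $m$. Taking $N'=N/C_2$ completes the proof.\qed

\begin{thebibliography}{99}
\bibitem{agarwal} A.~Agarwal, D.~P. Foster, D.~Hsu, S.~M. Kakade, and A.~Rakhlin. Stochastic convex optimization with bandit feedback. \emph{SIAM J. Optim.}, 23(1), 2013.
\bibitem{ai} R.~Ai, D.~Simchi-Levi, and H.~Zhong. Minimax-optimal online contract design with unrestricted bounded contracts. arXiv:2609.20353, 2026.
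\bibitem{arya} R.~Arya, S.~Arya, G.~D. da Fonseca, and D.~M. Mount. Optimal bound on the combinatorial complexity of approximating polytopes. arXiv:1910.14459, 2019.
\bibitem{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 32(1), 2002.
\bibitem{bacchiocchi} F.~Bacchiocchi, M.~Castiglioni, A.~Marchesi, and N.~Gatti. Learning optimal contracts: How to exploit small action spaces. arXiv:2309.09801, 2023.
\bibitem{beier} R.~Beier and B.~V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM J. Comput.}, 35(4), 2006.
\bibitem{broder} J.~Broder and P.~Rusmevichientong. Dynamic pricing under a general parametric choice model. \emph{Oper. Res.}, 60(4), 2012.
\bibitem{cortild} D.~Cortild and C.~Cartis. From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282, 2026.
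\bibitem{hartman} P.~Hartman. On functions representable as a difference of convex functions. \emph{Pacific J. Math.}, 9(3), 1959.
\bibitem{ho} C.-J. Ho, A.~Slivkins, and J.~W. Vaughan. Adaptive contract design for crowdsourcing markets: Bandit algorithms for repeated principal-agent problems. \emph{J. Artif. Intell. Res.}, 55, 2016.
\bibitem{horst} R.~Horst and N.~V. Thoai. DC programming: Overview. \emph{J. Optim. Theory Appl.}, 103(1), 1999.
\bibitem{khanduri} P.~Khanduri, I.~Tsaknakis, Y.~Zhang, S.~Liu, and M.~Hong. A doubly stochastically perturbed algorithm for linearly constrained bilevel optimization. arXiv:2504.04545, 2025.
\bibitem{kl} R.~Kleinberg and T.~Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In \emph{FOCS}, 2003.
\bibitem{ksu} R.~Kleinberg, A.~Slivkins, and E.~Upfal. Bandits and experts in metric spaces. arXiv:1312.1277, 2013.
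\bibitem{lattimore} T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{macbeath} A.~M. Macbeath. A theorem on non-homogeneous lattices. \emph{Ann. of Math.}, 56(2), 1952.
\bibitem{mallick} A.~Mallick, A.~S. Vora, S.~Grammatico, and P.~Mohajerin Esfahani. Adaptive incentive design in dynamic principal-agent problem via kernelized bandits. arXiv:2608.17614, 2026.
\bibitem{poiani} R.~Poiani, M.~Bernasconi, and A.~Celli. Regret minimization in single-dimensional contract-design with binary actions. arXiv:2606.06125, 2026.
\bibitem{rockafellar} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{spielman} D.~A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. \emph{J. ACM}, 51(3), 2004.
\bibitem{suggala} A.~S. Suggala and P.~Netrapalli. Online non-convex learning: Following the perturbed leader is optimal. In \emph{ALT}, 2020.
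\bibitem{zhu} B.~Zhu, S.~Bates, Z.~Yang, Y.~Wang, J.~Jiao, and M.~I. Jordan. The sample complexity of online contract design. arXiv:2211.05732, 2022.
\bibitem{zuo} S.~Zuo. Harnessing the continuous structure: Utilizing the first-order approach in online contract design. arXiv:2403.07143, 2024.
\end{thebibliography}
\end{document}
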